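\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{The basic tensor method for smooth monotone variational inequalities:
last-iterate convergence and the range of admissible orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$th-order proximal point algorithm (PPA) solves a monotone variational
inequality at the rate $O(1/k^{p/2})$, but its steps are implicit in the
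operator. Replacing the operator by its Taylor polynomial of degree $q\ge1$
gives the basic tensor method. This paper proves that the method needs no
extragradient, optimistic or anchoring correction. Let $\bar p$ be the
smallest odd integer larger than $q$, and let $1\le p\le\bar p$. Suppose that
the problem is solvable, the operator is smooth and monotone on $\R^n$, and
the proximal parameter is small in terms of derivative bounds and the initial
distance to a solution. Then the iterates converge, and the last iterate has
restricted gap $O(1/k^{p/2})$ with dimension-free constants. For $p\le q+1$
the residual has the same rate. For every $p>\bar p$, polynomial examples have
periodic orbits for arbitrarily small proximal parameters; for odd $q\ge3$,
the orbit uses a particular solution of each subproblem. For integers $p\ge3$
and $q=p-1$, our condition uses one derivative more than is customary, and we
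show that this derivative cannot be dropped.
\end{abstract}

\section{Introduction}
The starting point of this paper is the high-order PPA of Gao and Geng
\cite{GG}. Let $\Omega\subseteq\R^n$ be closed and convex, and let
$F:\R^n\to\R^n$ be monotone. The variational inequality (VI) problem asks for
$x^*\in\Omega$ with
\begin{equation}\label{VI}
 \ip{F(x^*)}{x-x^*}\ge0,\qquad\forall x\in\Omega .
\end{equation}
For $p\ge1$ and $\lambda>0$, the $p$th-order PPA finds $x^{k+1}\in\Omega$ with
\begin{equation}\label{PPA}
 \ip{\lambda F(x^{k+1})+\nm{x^{k+1}-x^k}^{p-1}(x^{k+1}-x^k)}{x-x^{k+1}}\ge0,
 \qquad\forall x\in\Omega .
\end{equation}
It extends Nesterov's high-order proximal point method \cite{Nprox}, and it is
an instance of Luque's nonlinear PPA; see \cite{LP}. Gao and Geng showed that
neither the distance to a solution nor the step length can increase. With
$R\ge\nm{x^0-x^*}$ and $N_\Omega$ the normal cone, their argument gives
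\begin{equation}\label{GGrate}
 \nm{x^{k+1}-x^k}\le\frac{R}{\sqrt{k+1}},\qquad
 \operatorname{res}(x^{k+1})\le\frac{R^p}{\lambda(k+1)^{p/2}},
\end{equation}
where $\operatorname{res}(x)=\operatorname{dist}(0,F(x)+N_\Omega(x))$.

Each step \eqref{PPA} is itself a VI involving $F$. In convex minimization,
the usual remedy is to substitute a Taylor polynomial \cite{Ntensor}. Write
$T_qF(x;y)=\sum_{j=0}^q\frac1{j!}D^jF(x)[y-x]^j$. The same substitution in
\eqref{PPA} gives the \emph{basic tensor method}
\begin{equation}\label{step}
 \ip{\lambda T_qF(x^k;x^{k+1})+\nm{x^{k+1}-x^k}^{p-1}(x^{k+1}-x^k)}{x-x^{k+1}}
 \ge0,\qquad\forall x\in\Omega .
\end{equation}
The customary choice is $p=q+1$, and $q=1$, $p=2$ is the cubically regularized
Newton step.

For $q=0$, the method diverges on a rotation of the plane. For $q=p-1\ge1$,
the Taylor error may move the iterate by a fixed fraction of the step length,
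while the proximal step gains only the square of that length. High-order
methods for \eqref{VI} therefore add a correction. Examples are extragradient
steps \cite{MS,BL,ABJS}, dual extrapolation \cite{LJ}, optimistic terms
\cite{JM} and reduced-gradient cuts \cite{Nred}. Their typical guarantees are
a gap $O(1/k^{(p+1)/2})$ at an averaged point and a residual $O(1/k^{p/2})$ at
the best iterate. Nesterov \cite{Nred} motivates his correction by the lack of
control of the distance to a solution in the basic methods, even for
minimization.

In this work, we determine the orders for which \eqref{step} works as it
stands. Put
\[
 \bar p=q+1\ \text{ for even }q,\qquad \bar p=q+2\ \text{ for odd }q .
\]
\begin{itemize}
\item Let $q\ge1$ and $1\le p\le\bar p$. Suppose that \eqref{VI} is solvable,
$F$ is sufficiently smooth, and $\lambda$ is small in terms of $R$ and local
bounds on derivatives of $F$ (Assumption~\ref{ass}). Then \eqref{step} always
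has a solution within distance $2R$ of $x^k$, and every sequence of such steps
converges to a solution. The step length is $O(1/\sqrt k)$, and the last
iterate has restricted gap $O(1/k^{p/2})$. For $p\le q+1$, both bounds in
\eqref{GGrate} hold up to a constant (Theorem~\ref{main}).
\item For every $p>\bar p$, there are polynomial operators with bounded
coefficients and periodic sequences of such steps, however small $\lambda$ is
(Theorem~\ref{order}). For $q=1$ and for even $q$, the steps in these examples
are unique.
\item For an integer $p\ge2$ and $q=p-1$, our condition on $\lambda$ involves
$D^pF$ and $D^{p+1}F$. For $p\ge3$, bounds on $DF,\dots,D^pF$ alone are not
sufficient (Theorem~\ref{smooth}).
\end{itemize}

These results concern the unmodified method and do not improve the oracle
complexity of \eqref{VI}. Anchored methods with inner loops or line searches
attain the optimal residual exponent $(3p-1)/2$ \cite{JY,ZC,ZW}. The gain of
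one order for odd $q$ has precedents at $q=1$. Nesterov \cite{Ntensor,Nsuper}
used convexity to bound third derivatives by second and fourth derivatives,
and Doikov, Mishchenko and Nesterov \cite{DMN} exploited this for the
regularized Newton method. Antonakopoulos and Wright \cite{AW} use a related
curvature estimate in a nested accelerated method, which solves monotone
equations at the third-order rate using only values and Jacobians.
Lemma~\ref{parity} carries this idea to every odd degree.

The proof retains the two monotone quantities of \cite{GG}, now up to errors.
Its main tool is a rigidity property. If $\ip{F(x)-F(y)}{x-y}$ is small for
all pairs among a few points, then $F$ is almost affine in the directions that
they span. Hence a harmful Taylor error forces a decrease of a potential that
controls the step length. Over a long window of steps, the decrease dominates
the error.

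Section~\ref{sec2} contains the notation and the rigidity estimates.
Section~\ref{sec3} proves the convergence theorem, and Section~\ref{sec4}
applies it to linearly constrained convex optimization. The counterexamples
are in Section~\ref{sec5}.

\section{Preliminaries and notation}\label{sec2}
We use the Euclidean norm and the induced norms of multilinear maps. The
closed ball of radius $t$ about the origin is $\B_t$. In Sections~\ref{sec2}
and~\ref{sec3}, $q\ge1$ is an integer and $1\le p\le\bar p$. We distinguish
two cases and define integers $\nu$ and $m$:
\[
\begin{array}{lll}
 \text{Case I:}& p\le q+1,& \nu=q+1,\quad m=q+2;\\
 \text{Case II:}& q\text{ odd and }q+1<p\le q+2,\quad& \nu=q+2,\quad m=q+4.
\end{array}
\]
Thus $\nu\ge p$ and $m\ge\nu+1$ in both cases, and $m+1\ge p+3$ in Case II.
The letter $C$ denotes positive constants that depend only on $p$ and $q$. We
write $a\asymp b$ if $a/C\le b\le Ca$.

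Throughout this section, $F$ is monotone and of class $C^m$ on $\R^n$, and
\begin{equation}\label{H}
 \nm{D^jF(x)}\le\eps\le1,\qquad x\in\B_6,\quad q+1\le j\le m .
\end{equation}
No bound on the lower derivatives is assumed.

We repeatedly use the following fact. Let $Q$ be a fixed interval or simplex,
and let $Q_0\subseteq Q$ be a fixed closed set with nonempty interior. For
$\varphi\in C^l(Q)$ with $l\le m$,
\begin{equation}\label{poly}
 \max_{0\le j\le l}\ \max_Q\nm{D^j\varphi}
 \le C\Big(\int_{Q_0}|\varphi|+\max_Q\nm{D^l\varphi}\Big).
\end{equation}
To see this, subtract a Taylor polynomial of degree $l-1$ and use the
equivalence of norms on the space of such polynomials.

Define $\Gamma(x,y)=\ip{F(x)-F(y)}{x-y}\ge0$. Expanding the inner products
shows that
\begin{equation}\label{id}
 \sum_{j<l}\alpha_j\alpha_l\,\Gamma(y_j,y_l)
 =-\Big\langle\sum_j\alpha_jF(y_j),\sum_j\alpha_jy_j\Big\rangle
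 \qquad\text{if }\sum_j\alpha_j=0 .
\end{equation}
A \emph{cluster} is a list of at most five points $y_j\in\B_6$. A \emph{chord}
of the cluster is a vector $\sum_j\alpha_jy_j$ with $\sum_j\alpha_j=0$ and
$|\alpha_j|\le3$.

\begin{lemma}\label{rigid}
Consider a cluster of diameter at most $\delta$ with
$\Gamma(y_j,y_l)\le\Sigma$ for all $j,l$. Let $y$ be in its convex hull, let
$2\le j\le m$, and let $a_1,\dots,a_j,v$ be chords. Then
\[
 \ip{DF(y)v}{v}+\big|\ip{D^jF(y)[a_1,\dots,a_j]}{v}\big|
 \le C\big(\Sigma+\eps\delta^m\nm v\big).
\]
\end{lemma}

\begin{proof}
Write $y=\sum_lt_ly_l$ with $t$ in the standard simplex. Identity \eqref{id},
with the weights $t_l$ at $y_l$ and $-1$ at $y$, gives
\[
 \sum_lt_l\,\Gamma(y,y_l)=\sum_{l<l'}t_lt_{l'}\,\Gamma(y_l,y_{l'})\le\Sigma .
\]
Hence $0\le\Gamma(y,y_l)\le10\Sigma$ when all $t_l\ge1/10$. For the chord
$v=\sum_l\alpha_ly_l$, consider
\[
 \varphi(t)=-\sum_l\alpha_l\Gamma(y,y_l)
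 =\ip{F(y)}{v}+\sum_l\alpha_l\ip{F(y_l)}{y-y_l}.
\]
The last sum is affine in $y$, so $\nm{D^m\varphi}\le C\eps\delta^m\nm v$. By
\eqref{poly}, all derivatives of $\varphi$ up to order $m$ are bounded by
$C(\Sigma+\eps\delta^m\nm v)$. The affine sum does not affect the derivatives
of order at least two. By \eqref{id}, its derivative in the direction $v$ has
absolute value at most $C\Sigma$. Both bounds follow.
\end{proof}

The next lemma needs information on only two sides of a triangle.

\begin{lemma}\label{two}
Let $x\in\B_2$ and $\nm a,\nm b\le\delta\le4$, and let $y$ lie on the segment
$[x,x+a]$. Then
\begin{align}
 \Gamma(x+a,x+b)&\le C\big(\Gamma(x,x+a)+\Gamma(x,x+b)+\eps\delta^{m+1}\big),
 \label{third}\\
 \big|\ip{D^{q+1}F(y)[a]^{q+1}}{b}\big|
 &\le\tfrac14\Gamma(x,x+b)+C\big(\Gamma(x,x+a)+\eps\delta^{m+1}\big).
 \label{quarter}
\end{align}
\end{lemma}

\begin{proof}
The function $\varphi(t)=\ip{DF(x+tb)b}{b}$ is nonnegative. It satisfies
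$\int_0^1\varphi=\Gamma(x,x+b)$ and $|\varphi^{(m-1)}|\le\eps\delta^{m+1}$ on
$[-1,1]$. Bounding $\varphi$ on $[-1,1]$ by \eqref{poly} and integrating, we
get
\begin{equation}\label{line}
 \Gamma(x-b,x+b)+t^{-2}\,\Gamma(x,x+tb)
 \le C\big(\Gamma(x,x+b)+\eps\delta^{m+1}\big),\qquad0<t\le1 .
\end{equation}
The same holds for $a$. Apply \eqref{id} with weight $1$ at $x\pm a$ and
weight $-1$ at $x\pm b$. It shows that the four nonnegative numbers
$\Gamma(x\pm a,x\pm b)$ add up to $\Gamma(x-a,x+a)+\Gamma(x-b,x+b)$. This
proves \eqref{third}.

Now apply Lemma~\ref{rigid} to the cluster $x,x+a,x+tb$ with $v=tb$. By
\eqref{third} and \eqref{line},
\[
 t\,\big|\ip{D^{q+1}F(y)[a]^{q+1}}{b}\big|
 \le C\big(\Gamma(x,x+a)+t^2\Gamma(x,x+b)+\eps\delta^{m+1}\big).
\]
Choosing a constant $t$ with $Ct\le1/4$ gives \eqref{quarter}.
\end{proof}

The parity of $q$ enters through the following lemma.

\begin{lemma}\label{parity}
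Assume Case II. Consider a cluster in $\B_2$, with $\delta$ and $\Sigma$ as in
Lemma~\ref{rigid}, and let $y$ be one of its points. Put
$\Sigma'=\Sigma+\eps\delta^{q+5}$ and
\[
 c_l(a,b)=\tfrac1{l!}\ip{D^{l+1}F(y)[a,\dots,a,b]}{b}.
\]
For all chords $a,b$ and all $M\ge1$, the numbers $c_l=c_l(a,b)$ satisfy
\begin{align}
 |c_q|&\le C\big(\Sigma'/M+\eps M\delta^{q+3}\big),\label{pa}\\
 |c_q|&\le Mc_{q+1}+M^2|c_{q+2}|+C\big(\Sigma'/M+\eps M^3\delta^{q+5}\big),
 \label{pb}\\
 c_{q+1}&\ge-C\big(\Sigma'/M^2+\eps M^2\delta^{q+5}\big).\label{pc}
\end{align}
Moreover, for all vectors $s$ and $v$,
\begin{equation}\label{korn}
 \big|\ip{D^{q+1}F(y)[s]^{q+1}}{v}\big|
 \le C\max\big\{|c_q(a,b)|:\ a,b\in[s-v,s+v]\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The $c_l$ are the Taylor coefficients of the nonnegative function
$\varphi(t)=\ip{DF(y+ta)b}{b}$. By Lemma~\ref{rigid}, $|c_l|\le C\Sigma'$ for
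$l<q$.

Suppose that $M\nm a\le4$. Then $|\varphi^{(l)}|\le C\eps\delta^{l+2}$ on
$[-M,M]$ for $q\le l\le q+3$. Since $q$ is odd, we can choose $t=\pm M$ with
$c_qt^q=-|c_q|M^q$. Expanding the inequality $\varphi(t)\ge0$ to degree $q$
gives \eqref{pa}, and expanding it to degree $q+2$ gives \eqref{pb}. Expanding
$\varphi(M)+\varphi(-M)\ge0$ to degree $q+2$ cancels the odd terms and gives
\eqref{pc}.

If $M\nm a>4$, then $1\le CM\delta$. All three inequalities now follow from
$|c_q|\le C\eps\delta^{q+2}$ and $|c_{q+1}|\le C\eps\delta^{q+3}$.

Finally, the symmetry of $D^{q+1}F$ gives
\[
 \tfrac1{q!}\ip{D^{q+1}F(y)[s]^{q+1}}{v}
 =\frac{d}{dt}\Big|_{t=0}\Big(c_q(s,s+tv)-\tfrac1q\,c_q(s+tv,s)\Big).
\]
This is a form of the identity that underlies Korn's inequality. The
expression in parentheses is a polynomial in $t$ of bounded degree, so
\eqref{korn} follows.
\end{proof}

\section{Convergence analysis of the basic tensor method}\label{sec3}

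\begin{algorithm}[basic tensor method]\label{alg}
Take $x^0\in\Omega$, $\lambda>0$ and $R>0$. For $k=0,1,2,\dots$, find any
$x^{k+1}\in\Omega$ that satisfies \eqref{step} and $\nm{x^{k+1}-x^k}\le2R$.
Stop if $x^{k+1}=x^k$, in which case $x^k$ solves \eqref{VI}.
\end{algorithm}

The bound $2R$ only excludes remote solutions of the polynomial subproblem.
Under the following assumption, a solution of \eqref{step} nearest to $x^k$
always meets it.

\begin{assumption}\label{ass}
The operator $F$ is monotone and of class $C^m$ on $\R^n$, and \eqref{VI} has
a solution $x^*$ with $\nm{x^0-x^*}\le R$. The numbers
$L_j=\max\{\nm{D^jF(x)}:\nm{x-x^*}\le6R\}$ satisfy
\[
 \lambda L_jR^{j-p}\le\eps,\qquad q+1\le j\le m .
\]
\end{assumption}

Here $\eps>0$ is a constant that depends only on $p$ and $q$. It is taken
small enough for the arguments below. For a given solvable problem with a
monotone $C^m$ operator and $R\ge\nm{x^0-x^*}$, the assumption holds for all
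sufficiently small $\lambda$.

Replacing $F$ by $x\mapsto\lambda R^{-p}F(x^*+Rx)$, we assume in the lemmas
and proofs that $x^*=0$ and $\lambda=R=1$. Then \eqref{H} holds. Put
\[
 s^k=x^{k+1}-x^k,\quad r_k=\nm{s^k},\quad\mu_k=r_k^{p-1},\quad
 d^k=s^k-s^{k-1},\quad e^k=F(x^{k+1})-T_qF(x^k;x^{k+1}).
\]

\begin{lemma}\label{exist}
If $\nm{x^k}^2\le2$, then a step of Algorithm~\ref{alg} exists, and every step
satisfies
\begin{equation}\label{crude}
 \nm{x^{k+1}}^2+r_k^2\le\nm{x^k}^2+C\eps .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $x^{k+1}\in\Omega\cap\B_4$ satisfies \eqref{step} for the test
point $x=0$. Since $\ip{F(x^{k+1})}{x^{k+1}}\ge0$, we have
$\mu_k\ip{s^k}{x^{k+1}}\le\ip{e^k}{x^{k+1}}\le C\eps r_k^{q+1}$. This gives
\eqref{crude}, because $p\le q+2$.

A VI with a continuous operator on a nonempty compact convex set has a
solution \cite{HS}. So we can solve \eqref{step} with $\Omega\cap\B_2$ in
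place of $\Omega$. By \eqref{crude}, the solution has $\nm{x^{k+1}}<2$ and
$r_k<2$. The ball constraint is inactive, so this point solves \eqref{step} on
$\Omega$.
\end{proof}

From now on, fix $K\ge1$ such that $\nm{x^k}^2\le2$ and $r_k>0$ for
$0\le k\le K$. Then $x^0,\dots,x^{K+1}\in\B_2$. We will show by induction that
the bound on $\nm{x^k}$ persists.

By \eqref{step},
\[
 w^{k+1}:=e^k-\mu_ks^k\in F(x^{k+1})+N_\Omega(x^{k+1}).
\]
For $1\le k\le K$, define
\[
 \sigma_k=\ip{w^{k+1}-w^k}{s^k}\ge\Gamma(x^k,x^{k+1}),\qquad
 \Phi_k=P_k+\sigma_k-\ip{e^k}{s^k},
\]
where $P_k=\frac p{p+1}r_k^{p+1}$ for $k\ge0$. The potential $\Phi_k$ replaces
the step length in the analysis of \cite{GG}.

We split $e^k=\tau^k+\hat e^k$, where $\tau^k=0$ in Case I and
$\tau^k=D^{q+1}F(x^k)[s^k]^{q+1}/(q+1)!$ in Case II. Thus $\hat e^k$ is the
remainder of the Taylor polynomial of degree $\nu-1$, and
$\nm{\hat e^k}\le C\eps r_k^p$. Both $e^k$ and $\tau^k$ are integrals of
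$D^{q+1}F(y)[s^k]^{q+1}$ over $y\in[x^k,x^{k+1}]$ against measures of mass at
most one. Therefore \eqref{quarter} gives, for $1\le k\le K$ and
$\max\{r_k,\nm b\}\le\delta\le4$,
\begin{equation}\label{err}
 \max\big\{|\ip{e^k}b|,|\ip{\tau^k}b|\big\}
 \le\tfrac14\Gamma(x^{k+1},x^{k+1}+b)+C\big(\sigma_k+\eps\delta^{m+1}\big).
\end{equation}

\begin{lemma}\label{pot}
We have $\Phi_1\le C$, and
$\frac12(P_k+\sigma_k)\le\Phi_k\le2(P_k+\sigma_k)$ for $1\le k\le K$. For
$2\le k\le K$,
\begin{equation}\label{rec}
 \Phi_k=(1-\theta_k+\rho_k)\Phi_{k-1},
\end{equation}
where
\[
 \theta_k\ge\frac{\sigma_{k-1}+\frac12\mu_{k-1}\nm{d^k}^2}{\Phi_{k-1}},\qquad
 \rho_k=-\frac{\ip{e^{k-1}}{d^k}}{\Phi_{k-1}},\qquad|\rho_k|\le C\sqrt\eps .
\]
\end{lemma}

\begin{proof}
Put $\beta_k=\frac1{p+1}r_k^{p+1}+P_{k-1}-\mu_{k-1}\ip{s^{k-1}}{s^k}$. Young's
inequality, applied to $r_{k-1}^{p-1}r_k^2$, gives
$\beta_k\ge\frac12\mu_{k-1}\nm{d^k}^2$. Substituting the definition of $w^k$
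into $\sigma_k$, we find
\[
 \Phi_k=P_{k-1}-\beta_k-\ip{e^{k-1}}{s^k}.
\]
For $k=1$, this gives $\Phi_1\le C$. For $k\ge2$, it reads
\begin{equation}\label{diff}
 \Phi_k=\Phi_{k-1}-\sigma_{k-1}-\beta_k-\ip{e^{k-1}}{d^k}.
\end{equation}
We claim that, for $1\le k\le K$ and $2\le k\le K$, respectively,
\[
 |\ip{e^k}{s^k}|\le C\sqrt\eps\,(P_k+\sigma_k),\qquad
 |\ip{e^{k-1}}{s^k}|\le C\sqrt\eps\,(P_{k-1}+\sigma_{k-1}+P_k+\sigma_k).
\]
For the part $\hat e$, this follows from $\nm{\hat e^k}\le C\eps r_k^p$. For
the part $\tau$, use \eqref{korn} and \eqref{pa} with $M=\eps^{-1/2}$, and
note that $q+3\ge p+1$. The cluster is $x^k,x^{k+1}$ for the first bound. For
the second it is $x^{k-1},x^k,x^{k+1}$, whose third side is controlled by
\eqref{third}.

The first bound gives the comparison of $\Phi_k$ with $P_k+\sigma_k$. The two
bounds together give
$|\ip{e^{k-1}}{d^k}|\le C\sqrt\eps(\Phi_{k-1}+\Phi_k)$. Hence
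$\Phi_k\le2\Phi_{k-1}$ by \eqref{diff}, and $|\rho_k|\le C\sqrt\eps$. It
remains to set $\theta_k=(\sigma_{k-1}+\beta_k)/\Phi_{k-1}$.
\end{proof}

The next lemma is the counterpart of the contraction property of the PPA.

\begin{lemma}\label{dist}
Let $1\le k\le K$, $z\in\Omega\cap\B_2$ and $r_k\le\delta\le4$. Then
\begin{equation}\label{gap}
 \ip{F(z)+\mu_ks^k}{x^{k+1}-z}
 \le C\min\big\{\eps r_k^{q+1},\ \sigma_k/\delta+\eps\delta^m\big\}.
\end{equation}
If $z$ also solves \eqref{VI}, then
\begin{equation}\label{fejer}
 \nm{x^{k+1}-z}^2+\tfrac12r_k^2
 \le\nm{x^k-z}^2+C\eps^{1/16}\sqrt{r_k}\,\sigma_k/\Phi_k .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{step}, the left side of \eqref{gap} is at most
$\ip{e^k}{x^{k+1}-z}-\Gamma(x^{k+1},z)$. This gives the first bound. For the
second, apply \eqref{err} to $b=t(z-x^{k+1})$ with $t=\delta/4$. Monotonicity
gives $\Gamma(x^{k+1},x^{k+1}+b)\le t\,\Gamma(x^{k+1},z)$, and we divide
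by $t$.

Let $z$ be a solution, so that $\ip{F(z)}{x^{k+1}-z}\ge0$. Put $r=r_k$,
$\vartheta=\sigma_k/\Phi_k$ and
\[
 X=2\ip{s^k}{x^{k+1}-z}=\nm{x^{k+1}-z}^2-\nm{x^k-z}^2+r^2 .
\]
The Cauchy--Schwarz inequality and \eqref{gap} with $\delta=r$ give
\[
 X\le C\min\{r,\ \eps,\ \sigma_k/r^p+\eps r^2\}.
\]
If $\vartheta>\eps^{1/4}$, then
$X\le C\sqrt{\eps r}\le C\eps^{1/4}\sqrt r\,\vartheta$. Otherwise
$\Phi_k\le Cr^{p+1}$ by Lemma~\ref{pot}, so $X\le C(r\vartheta+\eps r^2)$. In
this case $r\vartheta\le\eps^{1/8}r^2$ if $r\ge\eps^{1/8}$, and
$r\vartheta\le\eps^{1/16}\sqrt r\,\vartheta$ if $r<\eps^{1/8}$. For small
$\eps$, we obtain \eqref{fejer}.
\end{proof}

The bound $|\rho_k|\le C\sqrt\eps$ still allows $\Phi_k$ to grow
exponentially. To exclude this, we average $\rho_k$ over windows of length
$N\ge12$. The integer $N$ will be chosen first, depending only on $p$ and $q$,
and $\eps$ afterwards. Constants $C_N$ may depend on $N$, while constants $C$
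do not. We write $\kappa$ for any quantity of the form $C_N\eps^{1/16}$.

Fix a smooth function $\psi$ that is positive on $(1/3,2/3)$ and zero
elsewhere. The weights $\chi_l=\psi(l/N)/\sum_j\psi(j/N)$, $l\in\mathbb Z$,
satisfy
\begin{equation}\label{chi}
 \sum_l\chi_l=1,\qquad0\le\chi_l\le C/N,\qquad
 \sum_l|\chi_{l+1}-2\chi_l+\chi_{l-1}|\le C/N^2 .
\end{equation}

\begin{lemma}\label{window}
Let $2\le i\le K-N$, and suppose that
$\Theta_i:=\sum_{k=i}^{i+N}\theta_k\le\eps^{1/4}$. Then
\[
 \Big|\sum_k\chi_{k-i}\,\rho_k\Big|
 \le CN^{-4/3}\Theta_i+\kappa(\Theta_i+r_i^2).
\]
\end{lemma}

\begin{proof}
Drop the index $i$ from $\Theta_i,\Phi_i,r_i,\mu_i$. Put $Z=\Phi(\Theta+r^2)$
and $\bar s=(x^{i+N}-x^i)/N$.

\emph{Step 1: the steps are almost equal.}
Let $i-1\le k<i+N$. By \eqref{rec}, $\Phi_k\asymp\Phi$. Since
$\sigma_k\le\eps^{1/4}\Phi_k$, Lemma~\ref{pot} also gives
$r_k^{p+1}\asymp\Phi$. Consequently,
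\begin{equation}\label{quiet}
 \sum_{l=i}^{i+N}\big(\sigma_{l-1}+\mu\nm{d^l}^2\big)\le C\Phi\Theta,\qquad
 \nm{s^k-\bar s}\le C_Nr\sqrt\Theta .
\end{equation}
Each of $r^{p+1}\Theta$, $r^{p+2}\sqrt\Theta$ and $r^{p+3}$ is at most $CZ$.

Let $E=D^\nu F(x^i)[\bar s]^\nu/\nu!$. The integral form of the Taylor
remainder and \eqref{H} give
$\nm{\hat e^k-E}\le C_N\eps(r^{\nu+1}+r^\nu\sqrt\Theta)$. Hence
\begin{equation}\label{frozen}
 |\ip{\hat e^k-E}{v}|\le\kappa Z\qquad\text{if }\nm v\le C_Nr\sqrt\Theta .
\end{equation}
Recall that $\tau^k=0$ in Case I and $m+1\ge p+3$ in Case II. So \eqref{err}
gives, for $i\le k<i+N$,
\begin{equation}\label{tau}
 |\ip{\tau^{k-1}}{s^{k-1}}|+|\ip{\tau^{k-1}}{s^k}|+|\ip{\tau^k}{s^k}|
 \le C(\sigma_{k-1}+\sigma_k)+\kappa Z .
\end{equation}

\emph{Step 2: a bound for all pairs in the window.} We show that
\begin{equation}\label{Sigma}
 \Sigma_*:=\max_{i\le j<l\le i+N}\Gamma(x^j,x^l)\le CN^2\Phi\Theta+\kappa Z .
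\end{equation}
Put $\hat w^{k+1}=\hat e^k-\mu_ks^k$, so that $w^{k+1}=\hat w^{k+1}+\tau^k$.
We have
\[
 \ip{\hat w^l-\hat w^j}{x^l-x^j}
 =(l-j)\sum_{k=j}^{l-1}\ip{\hat w^{k+1}-\hat w^k}{s^k}
 +\sum_{k,k'=j}^{l-1}\ip{\hat w^{k+1}-\hat w^k}{s^{k'}-s^k}.
\]
By \eqref{quiet} and \eqref{tau}, the first term is at most
$CN\Phi\Theta+\kappa Z$. In the second term, the differences
$\hat e^k-\hat e^{k-1}$ contribute at most $\kappa Z$ by \eqref{frozen}. Since
$\nm{\mu_ks^k-\mu_{k-1}s^{k-1}}\le C\mu\nm{d^k}$, the rest of that term is at
most
\[
 CN\mu\Big(\sum_{k=i}^{i+N}\nm{d^k}\Big)^2\le CN^2\Phi\Theta .
\]
Apply \eqref{err} to $\tau^{j-1}$ with $b=x^l-x^j$, and to $\tau^{l-1}$ with
$b=x^j-x^l$. This gives
\[
 |\ip{\tau^{l-1}-\tau^{j-1}}{x^l-x^j}|
 \le\tfrac12\Gamma(x^j,x^l)+C\Phi\Theta+\kappa Z .
\]
As $\Gamma(x^j,x^l)\le\ip{w^l-w^j}{x^l-x^j}$, we obtain \eqref{Sigma}. In
particular, $\Sigma_*\le C_NZ$.

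\emph{Step 3: the contribution of $\hat e$.}
For $i\le k\le i+N$, let $\xi^k=x^k-x^i-(k-i)\bar s$. Then
$\nm{\xi^k}\le C_Nr\sqrt\Theta$, and $d^k=\xi^{k+1}-2\xi^k+\xi^{k-1}$ for
$i<k<i+N$. Both $\xi^k$ and $N\bar s$ are chords of the cluster
$x^i,x^k,x^{i+N}$. Since $\nu\ge2$ and $m\ge p+1$, Lemma~\ref{rigid} gives
\[
 |\ip E{\xi^k}|\le CN^{-2}\Sigma_*+\kappa Z .
\]
We sum by parts twice and use \eqref{chi}, \eqref{frozen} and \eqref{Sigma}:
\begin{equation}\label{part1}
 \Big|\sum_k\chi_{k-i}\ip{\hat e^{k-1}}{d^k}\Big|
 \le CN^{-4}\Sigma_*+\kappa Z\le CN^{-2}\Phi\Theta+\kappa Z .
\end{equation}

\emph{Step 4: the contribution of $\tau$ in Case II.}
Let $i<k<i+N$, and define $c_l$ as in Lemma~\ref{parity} with $y=x^{k-1}$.
Take $a,b\in[s^{k-1}-d^k,s^{k-1}+d^k]$, and put $a'=2\bar s-a$ and
$b'=2\bar s-b$. These four vectors are within $C_Nr\sqrt\Theta$ of $\bar s$.
They and $N\bar s$ are chords of the cluster $x^i,x^{k-1},x^k,x^{k+1},x^{i+N}$.
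For this cluster, Lemma~\ref{rigid} and \eqref{pc} with $M=\eps^{-1/4}$ give
\[
 |c_{q+1}(\bar s,\bar s)|+|c_{q+2}(\bar s,\bar s)|\le CN^{-4}\Sigma_*+\kappa Z,
 \qquad c_{q+1}(a',b')\ge-\kappa Z .
\]
Now expand about $(\bar s,\bar s)$ and use \eqref{H}. In the first line below,
the linear terms cancel:
\begin{align*}
 |c_{q+1}(a,b)+c_{q+1}(a',b')-2c_{q+1}(\bar s,\bar s)|
 &\le C_N\eps r^{q+3}\Theta\le\kappa Z,\\
 |c_{q+2}(a,b)-c_{q+2}(\bar s,\bar s)|
 &\le C_N\eps r^{q+4}\sqrt\Theta\le\kappa Z .
\end{align*}
Thus $c_{q+1}(a,b)$ and $|c_{q+2}(a,b)|$ are both at most
$CN^{-2}\Phi\Theta+\kappa Z$.

The vectors $a,b$ are also chords of the smaller cluster
$x^{k-1},x^k,x^{k+1}$. By \eqref{third}, this cluster has
$\Sigma'\le C(\sigma_{k-1}+\sigma_k)+\kappa Z$. We apply \eqref{pb} to it with
$M=N^{1/3}$, and then use \eqref{korn}:
\[
 |\ip{\tau^{k-1}}{d^k}|
 \le CN^{-1/3}(\sigma_{k-1}+\sigma_k)+CN^{-4/3}\Phi\Theta+\kappa Z .
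\]
By \eqref{chi} and \eqref{quiet},
\begin{equation}\label{part2}
 \sum_k\chi_{k-i}\,|\ip{\tau^{k-1}}{d^k}|\le CN^{-4/3}\Phi\Theta+\kappa Z .
\end{equation}

\emph{Step 5: the denominators.}
Estimates \eqref{part1} and \eqref{part2} prove the assertion with
$\rho_k\Phi_{k-1}/\Phi$ in place of $\rho_k$. Let $i<k<i+N$.
Lemma~\ref{rigid} for the cluster $x^i,x^{k-1},x^k,x^{k+1},x^{i+N}$ gives
$|\ip E{d^k}|\le C_NZ$. With \eqref{frozen} and \eqref{tau}, this yields
$|\rho_k|\le C_N(\Theta+r^2)$. By \eqref{rec}, we get
$|1-\Phi_{k-1}/\Phi|\le C_N(\Theta+r^2)$. Since also $|\rho_k|\le C\sqrt\eps$,
the replacement changes the average by at most $\kappa(\Theta+r^2)$.
\end{proof}

\begin{lemma}\label{log}
Let $N$ be sufficiently large and then $\eps$ sufficiently small. For
$1\le k_1\le k_2\le K$, put $U=\sum_{k=k_1}^{k_2}r_k^2$ and
$V=\sum_{k=k_1+1}^{k_2}\theta_k$. Then
\begin{equation}\label{A}
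 \log(\Phi_{k_2}/\Phi_{k_1})\le-\tfrac12V+\kappa(1+U).
\end{equation}
Moreover, every solution $z\in\B_2$ of \eqref{VI} satisfies
\begin{equation}\label{Bsum}
 \nm{x^{k_2+1}-z}^2+\tfrac12U
 \le\nm{x^{k_1}-z}^2+\kappa(1+V)\max_{k_1\le k\le k_2}\sqrt{r_k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $W_i=\sum_{k=k_1+1}^{k_2}\chi_{k-i}\rho_k$ for $i\in\mathbb Z$. By
\eqref{rec} and \eqref{chi}, the left side of \eqref{A} is at most
$-V+\sum_iW_i$. Call $i$ interior if $k_1<i\le k_2-N$. The sum of $\Theta_i$
over the interior indices is at most $(N+1)V$. By Lemma~\ref{window}, the
interior indices with $\Theta_i\le\eps^{1/4}$ contribute at most
$(CN^{-1/3}+\kappa)V+\kappa U$.

At most $2(N+1)+(N+1)\eps^{-1/4}V$ other indices have $W_i\ne0$. Each of them
has $|W_i|\le C\sqrt\eps$, so together they contribute at most $\kappa(1+V)$.
We choose $N$ with $CN^{-1/3}\le1/4$, and then $\eps$ so that the total
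coefficient $\kappa$ of $V$ is at most $1/4$. This proves \eqref{A}.

For \eqref{Bsum}, sum \eqref{fejer}. Use $\sigma_k/\Phi_k\le\theta_{k+1}$ for
$k<k_2$, and $\sigma_{k_2}/\Phi_{k_2}\le2$.
\end{proof}

We can now prove the main result. It is stated in the original variables, with
the restricted gap
\[
 \operatorname{gap}(x)=\max\{\ip{F(z)}{x-z}:\ z\in\Omega,\ \nm{z-x^*}\le2R\}.
\]

\begin{theorem}\label{main}
Let $q\ge1$ be an integer and $1\le p\le\bar p$. There are constants
$\eps,C>0$, depending only on $p$ and $q$, such that the following holds under
Assumption~\ref{ass}. Algorithm~\ref{alg} is well defined, and
$\nm{x^k-x^*}\le\sqrt2R$ for all $k$. The iterates stop at or converge to a
solution of \eqref{VI}. Every step satisfies
\[
 \nm{x^{k+1}-x^k}\le\frac{CR}{\sqrt{k+1}},\qquad
 \operatorname{gap}(x^{k+1})\le\frac{CR^{p+1}}{\lambda(k+1)^{p/2}},\qquad
 \operatorname{res}(x^{k+1})\le\frac{CR^p}{\lambda(k+1)^{\min\{p,q+1\}/2}} .
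\]
\end{theorem}

\begin{proof}
We keep the normalization. Lemma~\ref{exist} gives
$\nm{x^1}^2\le1+C\eps\le2$, which starts the induction on $K$. A step of
length zero ends at a solution and satisfies all three bounds.

Divide $\{1,\dots,K\}$ into consecutive stages. Stage $0$ begins at $t_0=1$.
Stage $j+1$ begins at the first index $t_{j+1}>t_j$ with
$\Phi_{t_{j+1}}<\Phi_{t_j}/2$. The numbers $\ell_j=\Phi_{t_j}^{1/(p+1)}$
satisfy $\ell_0\le C$ and $\ell_{j+1}\le2^{-1/(p+1)}\ell_j$.

Apply Lemma~\ref{log} with $z=0$, $k_1=t_j$ and any $k_2$ in stage $j$. We
obtain
\[
 V\le2\log2+\kappa(1+U),\qquad U\le4+\kappa(1+V).
\]
For small $\eps$, it follows that $U\le5$ and $V\le2$. Then \eqref{A} gives
$\Phi_{k_2}\le2\Phi_{t_j}$. Hence $\Phi_k\asymp\ell_j^{p+1}$ and
$r_k\le C\ell_j$ throughout stage $j$.

Now let $l$ be in stage $j$, and let $l\le k\le K$. Apply \eqref{Bsum} to the
part of each stage between $l$ and $k$. Summing a geometric series, we get
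\begin{equation}\label{quasi}
 \nm{x^{k+1}-z}^2\le\nm{x^l-z}^2+\kappa\sqrt{\ell_j}
\end{equation}
for every solution $z\in\B_2$. With $z=0$, $l=1$ and $k=K$, this gives
$\nm{x^{K+1}}^2\le1+\kappa\le2$. The induction is complete, and all the
preceding estimates hold along the whole sequence.

Next, we count the indices in stage $j$. Since $V\le2$, at most nine of them
have $\sigma_k\ge\Phi_k/4$. The others have $P_k\ge\Phi_k/4$, and hence
$r_k\ge\ell_j/C$. Since $U\le5$, the stage contains at most $C\ell_j^{-2}$
indices. Every $k$ in stage $j$ therefore satisfies
$k\le C\sum_{j'\le j}\ell_{j'}^{-2}\le C\ell_j^{-2}$. It follows that
\[
 r_k^{p+1}+\sigma_k\le C\Phi_k\le C(k+1)^{-(p+1)/2},\qquad k\ge1 .
\]
Together with $r_0\le2$, this proves the bound on the step length. The bound
on the residual follows from $\nm{w^{k+1}}\le r_k^p+\eps r_k^{q+1}$. For the
gap with $k\ge1$, use \eqref{gap} with $\delta=\max\{r_k,(k+1)^{-1/2}\}$. For
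$k=0$, use $\operatorname{gap}(x^1)\le4\operatorname{res}(x^1)$.

Suppose that the sequence is infinite. Since $w^k\to0$, it has a cluster point
$z\in\B_2$ that solves \eqref{VI}. Every stage is finite, so the last term of
\eqref{quasi} tends to zero as $l\to\infty$. Letting $l$ run through a
subsequence with $x^l\to z$, we conclude that $x^k\to z$.
\end{proof}

\begin{remark}
For an integer $p\ge2$ and $q=p-1$, it suffices that
$\lambda(L_p+RL_{p+1})\le\eps$. One Taylor subproblem per iteration then
reproduces both estimates \eqref{GGrate} of the exact PPA, up to a constant.
For $q=1$ and $p=3$, the method uses only values and Jacobians, and its last
iterate has gap $O(1/k^{3/2})$. The Lipschitz constant of $F$ enters neither
statement. The theorem counts steps and does not address the cost of solving
\eqref{step}.
\end{remark}

\section{Application to the linearly constrained convex optimization problem}
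\label{sec4}
Consider $\min\{f(x):Ax=b,\ x\in\mathcal X\}$, where $f$ is convex on $\R^n$,
$\mathcal X$ is closed and convex, and $A\in\R^{d\times n}$. The saddle points
of the Lagrangian solve \eqref{VI} with
\[
 u=(x,y),\qquad F(u)=(\nabla f(x)+A^Ty,\ b-Ax),\qquad
 \Omega=\mathcal X\times\R^d .
\]
Let $p\ge2$ be an integer and $q=p-1$. With
$\gamma_k=\nm{u^{k+1}-u^k}^{p-1}/\lambda$, the step \eqref{step} becomes
\begin{equation}\label{alm}
\begin{cases}
 0\in T_{p-1}(\nabla f)(x^k;x^{k+1})+A^Ty^{k+1}+\gamma_k(x^{k+1}-x^k)
   +N_{\mathcal X}(x^{k+1}),\\
 \gamma_k(y^{k+1}-y^k)=Ax^{k+1}-b .
\end{cases}
\end{equation}
This is a proximal method of multipliers with penalty parameter $1/\gamma_k$.
The $p$th-order augmented Lagrangian method of \cite{GG} minimizes a function
that contains $f$ at every step. In \eqref{alm}, the derivatives of $f$ are
evaluated at one point per multiplier update.

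\begin{corollary}
Let $f\in C^{p+2}$, and let $u^*=(x^*,y^*)$ be a saddle point with
$\nm{u^0-u^*}\le R$. Suppose that $\lambda\nm{D^{p+1}f(x)}\le\eps$ and
$\lambda R\nm{D^{p+2}f(x)}\le\eps$ whenever $\nm{x-x^*}\le6R$. Then the
iterates of Algorithm~\ref{alg}, written as \eqref{alm}, stop at or converge
to a saddle point, and
\[
 \nm{Ax^k-b}
 +\operatorname{dist}\big(0,\nabla f(x^k)+A^Ty^k+N_{\mathcal X}(x^k)\big)
 \le\frac{CR^p}{\lambda k^{p/2}},\qquad k\ge1 .
\]
The constants $\eps$ and $C$ depend only on $p$.
\end{corollary}

\begin{proof}
The operator $F$ is monotone on $\R^{n+d}$, and
$\nm{D^jF(u)}=\nm{D^{j+1}f(x)}$ for $j\ge2$. Apply Theorem~\ref{main}.
\end{proof}

\section{Examples on the sharpness of the results}\label{sec5}
In this section, $\Omega$ is the whole space and $R=1$. We identify $\R^2$
with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

\subsection{The rate}
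Fix $k$, and take $\lambda=1$, $x^0=1$ and $F(z)=\mathrm i\omega z$ with
$\omega=(2k+2)^{-p/2}$. The Taylor model is exact. We have
$\nm{x^{j+1}}^2=\nm{x^j}^2-r_j^2$ and $r_j^p=\omega\nm{x^{j+1}}\le\omega$.
Hence $\nm{x^{k+1}}^2\ge1/2$, and both the residual and the gap at $x^{k+1}$
are at least $\omega/\sqrt2$. So the exponent $p/2$ in Theorem~\ref{main}
cannot be improved.

\subsection{The range of orders}
Our planar examples rest on one observation. Let $\zeta\ne1$ be a root of
unity. Suppose that $G_0$ is monotone, $G_0(\zeta z)=\zeta G_0(z)$, and
\begin{equation}\label{radial}
 \ip{T_qG_0(1;\zeta)}{\zeta}=-\tfrac\mu2|\zeta-1|^2\quad\text{for some }\mu>0 .
\end{equation}
Then $T_qG_0(1;\zeta)+\mu(\zeta-1)$ is orthogonal to $\zeta$, so it equals
$-\mathrm i\omega\zeta$ for some real $\omega$. The monotone operator
$G(z)=G_0(z)+\mathrm i\omega z$ therefore satisfies
\begin{equation}\label{cycle}
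 T_qG(\zeta^k;\zeta^{k+1})+\mu(\zeta^{k+1}-\zeta^k)=0\qquad\text{for all }k .
\end{equation}

\begin{theorem}\label{order}
Let $q\ge1$ and $p>\bar p$. For every sufficiently small $\lambda>0$, there is
a monotone polynomial operator $F$ of degree $\bar p$ on $\R$ or $\R^2$ with
the following properties. Its coefficients are bounded by a constant that
depends only on $q$, it has $F(0)=0$, and Algorithm~\ref{alg} admits a
nonconstant periodic sequence in $\B_1$. If $q=1$ or $q$ is even, each step of
this sequence is the unique solution of \eqref{step}.
\end{theorem}

\begin{proof}
It suffices to find a monotone polynomial $G$ of degree $\bar p$, depending
only on $q$, that satisfies $G(0)=0$ and \eqref{cycle} with $\mu>0$. Indeed,
define $\alpha>0$ by $\alpha^{p-\bar p}|\zeta-1|^{p-1}=\lambda\mu$. Then
$\alpha\le1$ for small $\lambda$. The operator
$F(z)=\alpha^{\bar p}G(z/\alpha)$ has bounded coefficients, and
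$x^k=\alpha\zeta^k$ satisfies \eqref{step}.

Case 1 ($q$ even). On $\R$, take $G(x)=x^{q+1}$ and $\zeta=-1$. We have
$T_qG(1;1-t)=(1-t)^{q+1}+t^{q+1}$, so \eqref{cycle} holds with
$2\mu=2^{q+1}-1$. After scaling, the subproblem at the point $1$ is
\[
 (1-t)^{q+1}+t^{q+1}=(2^{q+1}-1)\,2^{-p}\,|t|^{p-1}t .
\]
The left side is positive, so there is no solution $t\le0$. For $t>0$, divide
by $t^{q+1}$. The left side becomes decreasing and the right side strictly
increasing. Thus $t=2$ is the only solution. The step from $-1$ is symmetric.

Case 2 ($q=1$). Take $G(z)=(1+\mathrm i)|z|^2z-4\mathrm iz$ and
$\zeta=\mathrm i$. In the radial and tangential directions, the symmetric part
of $DG(z)$ is
$|z|^2\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$. So $G$ is
monotone. It commutes with rotations, $G(1)=1-3\mathrm i$, and
$DG(1)[\mathrm i-1]=2\mathrm i$. Hence \eqref{cycle} holds with $\mu=1$. The
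operator in the subproblem is strictly monotone, so the step is unique.

Case 3 ($q\ge3$ odd). Let
\[
 g(t)=\frac{t^{q+2}}{q+2}+2t^{q+1}+\frac{(q+1)^2}{q}\,t^q,\qquad
 g'(t)=t^{q-1}(t+q+1)^2\ge0 .
\]
Its Taylor polynomial is
$T_qg(t;t+s)=g(t+s)-s^{q+1}\big(t+2+\frac s{q+2}\big)$. Let
$\zeta=e^{2\pi\mathrm i/3}$. Choose $a\in\R^2$ with $\ip a1=-1$ and
$\ip a\zeta=1$, so that $\ip a{\zeta^2}=0$. The operator
\[
 G_0(z)=\sum_{j=0}^2g\big(\ip{\zeta^ja}{z}\big)\,\zeta^ja
\]
is monotone, vanishes at $0$, and commutes with multiplication by $\zeta$.
Moreover,
\begin{align*}
 \ip{T_qG_0(1;\zeta)}\zeta&=T_qg(-1;1)-T_qg(0;-1)\\
 &=\frac{2(q+1)^2}q+2+\frac1{q+2}-2^{q+1}\Big(1+\frac2{q+2}\Big).
\end{align*}
This number is negative, because $2(q+1)^2/q+2\le2q+7<2^{q+1}$ for $q\ge3$.
Hence \eqref{radial} holds, and it yields the required $G$.
\end{proof}

\begin{remark}
In these examples, $\lambda\max_{j\ge1}L_j\to0$ as $\lambda\to0$. Therefore no
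condition of the type in Assumption~\ref{ass}, with any number of derivatives,
extends Theorem~\ref{main} to $p>\bar p$. For odd $q\ge3$, we do not exclude
that a special rule for choosing among the solutions of \eqref{step} could
restore convergence.
\end{remark}

\subsection{The additional derivative}
The corrected methods with $q=p-1$ need only a bound on $D^pF$. The next
theorem shows that this is not enough for the basic method.

\begin{theorem}\label{smooth}
Let $p\ge3$ be an integer, $q=p-1$ and $0<\lambda<1$. There is a monotone
$F\in C^\infty(\R^2;\R^2)$, with $F(0)=0$ and $\sup\nm{D^jF}\le1$ for
$1\le j\le p$, such that the steps \eqref{step} from $x^0=1$ are unique and
form a nonconstant periodic sequence on the unit circle.
\end{theorem}

\begin{proof}
Let $h=2\pi/J$ for a large integer $J$. Put $\zeta=e^{\mathrm ih}$,
$a=h^{7/4}$ and $b=h^{1+1/p}$. As $J\to\infty$, we have $a=o(b)$ and
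$h^2=o(b)$. Since $p\ge3$, we also have $a^{2p-2}=o(b^{2p-1})$.

Fix a smooth nondecreasing function $\phi$ that vanishes on $(-\infty,-2]$, is
constant on $[2,\infty)$, and satisfies $\phi,\phi'\ge1$ on $[-1,1]$. Fix a
smooth real function $\Psi$, supported in the unit disc, that equals
$(\operatorname{Im}z)^{p-1}$ near $0$. For $|t|\le1$, define $G_0=F_0+tF_1$,
where
\[
 F_0(z)=b^p\,\phi\Big(\frac{|z|-1}b\Big)\frac z{|z|},\qquad
 F_1(z)=a^p\sum_{k=0}^{J-1}\Psi\Big(\frac{\zeta^{-k}z-1}a\Big)\zeta^k .
\]
Both maps vanish near $0$ and commute with multiplication by $\zeta$. The
summands of $F_1$ have disjoint supports. Hence the derivatives of $G_0$ of
orders $1,\dots,p$ are bounded by a constant $C_0$ that depends only on $p$.

We check monotonicity. The map $F_0$ is the gradient of a convex radial
function, so only the support of $F_1$ needs attention. There, in the radial
and tangential directions, $DF_0$ is diagonal with entries at least $b^{p-1}$
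and $b^p/2$. All entries of $DF_1$ are $O(a^{p-1})$. Its tangential diagonal
entry is $O(a^p)$, because $\zeta^k$ makes an angle $O(a)$ with the radial
direction. As $a=o(b)$ and $a^{2p-2}=o(b^{2p-1})$, the symmetric part of $DG_0$
is positive definite on this support for large $J$.

Along the line $z(u)=1+u(\zeta-1)$, we have $|z(u)|^2=1-|\zeta-1|^2u(1-u)$. So
the derivatives of $(|z(u)|-1)/b$ at $u=0$, up to order $q$, are $O(h^2/b)$.
Those of $z(u)/|z(u)|$ are bounded. Therefore
\[
 T_qF_0(1;\zeta)=O(b^p)=O(h^{p+1}),\qquad T_qF_1(1;\zeta)=a\sin^{p-1}h .
\]
Put $\mu=(C_0+1)|\zeta-1|^{p-1}/\lambda$. Equation \eqref{radial} is linear in
$t$. For fixed $\lambda$, its solution is $t=O(h^2/a)=O(h^{1/4})$, and the
resulting $\omega$ is $O(h^p)$. We take $J$ so large that $|t|\le1$ and
$|\omega|\le1$. Then $F=G/(C_0+1)$ satisfies the derivative bounds, and
\eqref{cycle} shows that $x^k=\zeta^k$ satisfies \eqref{step}.

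Finally, consider the operator
$y\mapsto\lambda T_qF(x;y)+\nm{y-x}^{p-1}(y-x)$. The symmetric part of its
Jacobian is at least $(1-\lambda/q!)\nm{y-x}^{p-1}I$. It is therefore strictly
monotone, and each step is unique.
\end{proof}

\section{Conclusion}
For a smooth monotone operator and a small proximal parameter, the $p$th-order
PPA keeps its convergence and its last-iterate gap rate when the operator is
replaced by a Taylor polynomial of degree $q\ge1$. This guarantee, which
covers every choice of steps in Algorithm~\ref{alg}, holds exactly when $p$
does not exceed the first odd integer above $q$. For $p\le q+1$, the residual
rate is kept as well.

Our constants are not optimized, and the condition on $\lambda$ involves $R$
and derivative bounds. It remains open whether an adaptive choice of $\lambda$
can retain the rate without these data.

\begin{thebibliography}{99}
\bibitem{ABJS} D.~Adil, B.~Bullins, A.~Jambulapati, and S.~Sachdeva,
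\emph{Optimal methods for higher-order smooth monotone variational
inequalities}, arXiv:2205.06167, 2022.

\bibitem{AW} K.~Antonakopoulos and S.~J. Wright, \emph{Accelerated
second-order methods for monotone equations under higher-order smoothness},
arXiv:2612.10213, 2026.

\bibitem{BL} B.~Bullins and K.~A. Lai, \emph{Higher-order methods for
convex-concave min-max optimization and monotone variational inequalities},
arXiv:2007.04528, 2020.

\bibitem{DMN} N.~Doikov, K.~Mishchenko, and Y.~Nesterov, \emph{Super-universal
regularized Newton method}, SIAM Journal on Optimization, 34 (2024).

\bibitem{GG} J.~Gao and X.~Geng, \emph{High-order proximal point algorithm for
the monotone variational inequality problem and its application},
arXiv:2308.07689, 2023.

\bibitem{HS} P.~Hartman and G.~Stampacchia, \emph{On some non-linear elliptic
differential-functional equations}, Acta Mathematica, 115 (1966).

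\bibitem{JM} R.~Jiang and A.~Mokhtari, \emph{Generalized optimistic methods
for convex-concave saddle point problems}, arXiv:2202.09674, 2022.

\bibitem{JY} R.~Jiang and T.~Yoon, \emph{Anchored extra-proximal methods:
optimal higher-order methods for monotone inclusion problems},
arXiv:2609.30212, 2026.

\bibitem{LP} E.~Laude and P.~Patrinos, \emph{Anisotropic proximal point
algorithm}, arXiv:2312.09834, 2023.

\bibitem{LJ} T.~Lin and M.~I. Jordan, \emph{Perseus: a simple and optimal
high-order method for variational inequalities}, arXiv:2205.03202, 2022.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter, \emph{Iteration-complexity
of a Newton proximal extragradient method for monotone variational
inequalities and inclusion problems}, SIAM Journal on Optimization, 22 (2012).

\bibitem{Ntensor} Y.~Nesterov, \emph{Implementable tensor methods in
unconstrained convex optimization}, Mathematical Programming, 186 (2021).

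\bibitem{Nsuper} Y.~Nesterov, \emph{Superfast second-order methods for
unconstrained convex optimization}, Journal of Optimization Theory and
Applications, 191 (2021).

\bibitem{Nprox} Y.~Nesterov, \emph{Inexact accelerated high-order
proximal-point methods}, Mathematical Programming, 197 (2023).

\bibitem{Nred} Y.~Nesterov, \emph{High-order reduced-gradient methods for
composite variational inequalities}, arXiv:2311.15154, 2023.

\bibitem{ZW} H.~Zhang, W.~Wu, C.~Zhang, C.~Fang, H.~Li, and Z.~Lin,
\emph{Matching higher-order oracle complexity for smooth monotone variational
inequalities}, arXiv:2609.13462, 2026.

\bibitem{ZC} X.~Zhang, L.~Chen, L.~Pan, C.~Liu, J.~Yang, and J.~Zhang,
\emph{Optimal high-order methods for solving monotone variational
inequalities}, arXiv:2609.23557, 2026.
\end{thebibliography}
\end{document}
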